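\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{Settling speed and critical yield numbers\\ of dilute random suspensions in a Bingham fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
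We study the instantaneous creeping flow of equal rigid spheres settling in a three-dimensional Bingham fluid, when their positions follow the equilibrium hard-sphere distribution at small volume fraction $\phi$. Let $Y$ be the yield number, and $Y_k$ the supremum of the critical yield numbers of arrays of at most $k$ spheres in unbounded fluid. We prove that the mean settling speed has a deterministic limit in large containers, and that this limit is positive for every $Y$. If $Y_{k-1}<Y<Y_k$, it is asymptotic to $v_k(Y)\phi^{k-1}$ as $\phi\to0$, where $v_k(Y)>0$ is an integral over flows of $k$ spheres. The thresholds $Y_k$ are of order $k^{1/3}$ and satisfy $Y_{2k}>Y_k$. In particular, just above the threshold of a single sphere the settling speed is asymptotically linear in $\phi$. Finally, the critical yield number of a dilute sample of $N$ particles tends to $Y_k$ when $\phi^{1-k}\ll N\ll\phi^{-k}$, and we find its limit law between these regimes.
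\end{abstract}

\section{Introduction}
A Bingham fluid deforms only where the stress exceeds a threshold, and it can therefore hold heavy particles at rest. Whether it does so depends on the yield number $Y$, which compares this threshold with the buoyant weight of a particle. Each finite array of particles has a \emph{critical yield number}, and it settles exactly when $Y$ is smaller. The usual criterion for the stability of a dilute suspension is $Y\gs Y_1$, where $Y_1$ is the critical yield number of one isolated particle.

Iglesias, Mercier and Scherzer \cite{IMS} studied arrays of independently moving particles in anti-plane flow. Their last experiment \cite[Section 5.5]{IMS} shows two random arrays of the same concentration with different critical yield numbers, and they ask which arrangements make this number extremal. Behind both points lies the practical question of whether a random suspension settles, and how fast.

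We answer this question for dilute suspensions of equal spheres in fully three-dimensional creeping flow, with centres distributed as an equilibrium hard-sphere gas of small volume fraction $\phi$. It turns out that the random problem is governed by the extremal one. Let $Y_k$ be the supremum of the critical yield numbers of arrays of at most $k$ spheres in unbounded fluid, and $Y_0=0$. We show that the instantaneous mean settling speed has a limit $V(\phi,Y)$ in large containers. Our main result, Theorem \ref{thm:dilute}, is that
\begin{equation}\label{eq:main}
V(\phi,Y)=\big(v_k(Y)+o(1)\big)\,\phi^{k-1}\quad\text{as }\phi\to0,\qquad\text{if }Y_{k-1}<Y<Y_k .
\end{equation}
The coefficient $v_k(Y)\in(0,\infty)$ is an integral of the settling speed of $k$ spheres over their relative positions. To leading order, all the deformation is produced by isolated groups of exactly $k$ particles. The single yield threshold is thus replaced by an infinite sequence of thresholds, at which the exponent of $\phi$ jumps.

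Three further results complete the picture.
\begin{itemize}
\item The numbers $Y_k$ are of order $k^{1/3}$, and $Y_{2k}>Y_k$ (Theorem \ref{thm:max}). In particular the interval $(Y_1,Y_2)$, where $V$ is asymptotically proportional to $\phi$, is not empty.
\item At fixed small $\phi$ no yield stress stops the suspension. For large $Y$ the speed lies between $\phi^{CY^3}$ and $\phi^{cY^3}$ (Theorem \ref{thm:limit}).
\item The critical yield number of a dilute sample with about $N$ particles tends to $Y_k$ if $\phi^{1-k}\ll N\ll\phi^{-k}$. It has an explicit limit law when $N\phi^{k-1}$ has a positive finite limit (Theorem \ref{thm:sample}).
\end{itemize}

The main obstacle to \eqref{eq:main} is locality. The stress created by a heavy particle decays like $|x|^{-2}$, which is not summable over a suspension, and flows cannot be superposed. The level set arguments of the anti-plane theory are not available either. Computations show a bounded yielded region around a particle, but we know no proof of this in three dimensions, and we do not assume it. Instead, we show that giving up an arbitrarily small part of the yield stress is enough to decouple small groups of particles from their surroundings.

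\paragraph*{Related work.}\mbox{}\\
For a Newtonian fluid, Batchelor \cite{Bat} found that the mean settling speed is that of one sphere multiplied by $1-6.55\phi+\dots$. Rigorous results for this linear problem are due to Duerinckx and Gloria \cite{DG1,DG2} and to Hillairet and H\"ofer \cite{HH}. In a Bingham fluid, the yield limit of one sphere was computed in \cite{BTAB}, and its variational theory in three dimensions is developed in \cite{IMCF}. Anti-plane arrays are treated in \cite{FIMPS,IMS}. Numerical studies of a few interacting particles include \cite{LMD,CWF}. The work closest to ours is that of Koblitz, Lovett and Nikiforakis \cite{KLN}. In planar simulations of random suspensions they observed a diffuse transition, in which clusters settle while isolated particles stay at rest. Formula \eqref{eq:main} makes this mechanism quantitative in three dimensions. We are not aware of an earlier theorem on the mean settling speed of a random suspension in a yield stress fluid.

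Several of our tools are classical: De Giorgi's choice of a good layer for a cut-off, the subadditive method \cite{DM}, and the counting of small clusters in sparse geometric graphs \cite[Chapter 3]{Pen}. We also use the rigidity of fields whose strain has a fixed direction, as in \cite{DR}. The bounds for large $Y$ follow the rare-region reasoning familiar from Lifshitz tails.

\paragraph*{Structure of the paper.}\mbox{}\\
Section \ref{sec:model} describes the flow and the random arrays. Section \ref{sec:loc} contains the decoupling estimate. The thresholds $Y_k$ are studied in Section \ref{sec:max}. In Section \ref{sec:speed} we construct the mean settling speed and prove \eqref{eq:main}. Section \ref{sec:sample} deals with finite samples.

\section{The model}\label{sec:model}
We use the constitutive law of \cite[Section 2]{IMS}. With $\E u=(\nabla u+\nabla u^\top)/2$, the deviatoric stress is $(\mu_f+\tau_Y/|\E u|)\E u$ where $\E u\ne0$, and has norm at most $\tau_Y$ elsewhere. Here $|\cdot|$ is the Frobenius norm. The particles are spheres of radius $\hat L$ and density $\rho_s$, larger than the density $\rho_f$ of the fluid. They translate and rotate freely, there is no slip, and inertia is neglected. Measuring lengths in units of $\hat L$ and velocities in units of $(\rho_s-\rho_f)g\hat L^2/\mu_f$ leaves the single parameter
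\[Y=\frac{\tau_Y}{(\rho_s-\rho_f)g\hat L}>0 .\]
We write $e$ for the unit vector in the direction of gravity, $B_r=B(0,r)$ for open balls, and $b=|B_1|$. The constants $c,C>0$ are universal unless stated otherwise.

\subsection{Eigenvalue problems}
An \emph{array} is a set $A\subset\R^3$ whose points have mutual distances at least $2$. We set
\[U_R(A):=\bigcup_{x\in A}B(x,R),\qquad S(A):=U_1(A),\]
so that $S(A)$ is the solid. For an open container $O\subset\R^3$, the admissible velocities are
\[H(A,O):=\big\{u\in H^1(\R^3;\R^3)\ \big|\ \supp u\text{ compact},\ u=0\text{ a.e.\ outside }O,\ \div u=0,\ \E u=0\text{ in }S(A)\big\}.\]
A sphere that crosses the wall is therefore immobile, and acts as part of the wall. Since $u_i=\div(x_iu)$, the exchange flow condition $\int u\cdot e=0$ holds automatically. The flow minimizes
\[G_Y(u):=\frac12\int|\E u|^2+Y\int|\E u|-F_A(u),\qquad F_A(u):=\int_{S(A)}u\cdot e .\]
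We define
\[D_Y(A,O):=-\inf_{H(A,O)}G_Y\gs0,\qquad Y_c(A,O):=\sup_{u\in H(A,O)}\frac{F_A(u)}{\int|\E u|},\]
with $0/0=0$. Testing with small multiples of a field shows that $D_Y(A,O)>0$ if and only if $Y<Y_c(A,O)$. When $O=\R^3$ we omit it from the notation.

If $O$ is bounded, the direct method and the identity $\int|\nabla u|^2=2\int|\E u|^2$ give a unique minimizer $u_{A,O}$. Its \emph{solid flux} is $\Phi_Y(A,O):=F_A(u_{A,O})$.

\begin{lem}\label{lem:basic}
Let $O$ be bounded, and let $F_A(u)^2\ls M\int|\E u|^2$ on $H(A,O)$. Write $u_*=u_{A,O}$ and omit the arguments $(A,O)$. For all $u\in H(A,O)$ and $t>0$,
\begin{gather}
G_Y(u)+D_Y\gs\frac12\int|\E(u-u_*)|^2,\label{eq:convex}\\
2D_Y=\int|\E u_*|^2\ls\int|\E u_*|^2+Y\int|\E u_*|=\Phi_Y\ls M,\label{eq:energy}\\
0\ls t^2D_{Y/t}-D_Y-(t-1)\Phi_Y\ls\frac M2(t-1)^2.\label{eq:deriv}
\end{gather}
\end{lem}
\begin{proof}
Inequality \eqref{eq:convex} is the strong convexity of $G_Y$. The identities in \eqref{eq:energy} follow by differentiating $G_Y(su_*)$ at $s=1$, and they give $\Phi_Y^2\ls M\Phi_Y$. By scaling, $t^2D_{Y/t}$ is the supremum of $-G_Y(u)+(t-1)F_A(u)$. Choosing $u=u_*$ gives the lower bound in \eqref{eq:deriv}. The upper bound follows from \eqref{eq:convex} and Young's inequality applied to $(t-1)F_A(u-u_*)$.
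\end{proof}

For finite $A$, the Sobolev inequality allows $M=C(\#A)^2$ in every container. As $r\to\infty$, $D_Y(A,B_r)$ increases to $D_Y(A)<\infty$, so by \eqref{eq:convex} the strains $\E u_{A,B_r}$ converge in $L^2$. Hence
\[\Phi_Y(A):=\lim_{r\to\infty}\Phi_Y(A,B_r)\]
exists. It is $b$ times the sum of the settling speeds of the spheres in unbounded fluid. The bounds $2D_Y\ls\Phi_Y\ls M$ and \eqref{eq:deriv} pass to the limit, and $\Phi_Y(A)>0$ exactly when $Y<Y_c(A)$.

By weak compactness, $D_Y(A,O)$ for bounded $O$ and $D_Y(A,U_R(A))$ are upper semicontinuous in the centres. Together with \eqref{eq:deriv}, this shows that all the quantities above are Borel functions of the array.

\begin{definition}
The \emph{maximal yield numbers} are $Y_0:=0$ and $Y_k:=\sup\{Y_c(A)\mid\#A\ls k\}$. On arrays of $k$ points modulo translations we define the measure $\nu_k$ by
\[\int f\dd\nu_k:=\frac1{k!\,b^k}\int f(\{0,x_2,\dots,x_k\})\dd x_2\cdots\mathrm dx_k,\]
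where the integral extends over the positions that form an array. For $k=1$ it is $f(\{0\})/b$.
\end{definition}

For $R\gs1$ we call $A$ \emph{$R$-connected} if $U_R(A)$ is connected. The \emph{$R$-clusters} of an array $X$ are its maximal $R$-connected subsets. Their neighbourhoods $U_R(A)$ are pairwise disjoint. Thus for an $R$-cluster $A$ of $X$ we have $H(A,U_R(A))\subset H(X)$, and $F_X=F_A$ on this space.

\subsection{Random arrays}
From now on $X$ is the stationary Gibbs point process of hard spheres of radius $1$ with activity $z\in(0,z_0]$, where $z_0$ is a small universal constant. This is the infinite-volume limit of a Poisson process of intensity $z$ conditioned to be an array. We denote its intensity by $\rho$ and its volume fraction by $\phi=b\rho$. For small $z$, $\phi$ increases with $z$, and we use either as the parameter.

We need the following standard facts, see \cite[Chapter 4]{Rue} and \cite{Der,PU}. The process is mixing. For measurable $f\gs0$ it satisfies the Georgii--Nguyen--Zessin formula
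\begin{equation}\label{eq:gnz}
\EE\sum_{\mathbf x}f(\mathbf x,X\setminus\mathbf x)=z^n\int_{\R^{3n}}\EE\big[f(\mathbf x,X)\,1_{\{X\cup\mathbf x\text{ is an array}\}}\big]\dd\mathbf x,
\end{equation}
where the sum is over $n$-tuples of distinct points of $X$. Finally, if $f$ is bounded with bounded support and $z\exp(\|f\|_\infty)|B_2|\ls1/6$, the Mayer expansion
\begin{equation}\label{eq:mayer}
\log\EE\exp\sum_{x\in X}f(x)=\sum_{n\gs1}\frac{z^n}{n!}\int_{\R^{3n}}\Big(\exp\sum_{i=1}^nf(x_i)-1\Big)\psi_n(\mathbf x)\dd\mathbf x
\end{equation}
holds. The Ursell functions $\psi_n$ are symmetric, and the integral of $|\psi_n|$ over all variables but one is at most $n^{n-2}|B_2|^{n-1}$.

Let us record some consequences. By \eqref{eq:gnz}, the probability of finding exactly $n$ points in a bounded set $\Lambda$ is at most $(z|\Lambda|)^n/n!$ times the probability of finding none. Hence
\begin{equation}\label{eq:void}
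\PP(X\cap\Lambda=\emptyset)\gs\exp(-z|\Lambda|).
\end{equation}
Since $\rho=z\,\PP(X\cap B_2=\emptyset)$, we get $\phi=bz(1+O(z))$, and we may assume $z\ls\phi\ls\sqrt z$. For translation invariant $f\gs0$, \eqref{eq:gnz} also gives
\begin{equation}\label{eq:first}
\EE\sum_{A\subset X\cap\Lambda,\ \#A=k}f(A)\ls(bz)^k|\Lambda|\int f\dd\nu_k .
\end{equation}
An $R$-connected array carries a spanning tree with edges shorter than $2R$. Summing over labelled trees,
\begin{equation}\label{eq:trees}
\EE\,\#\{A\subset X\mid A\text{ is $R$-connected},\ \#A=n,\ A\cap\Lambda\ne\emptyset\}\ls|\Lambda|\frac{z^nn^{n-2}|B_{2R}|^{n-1}}{(n-1)!}\ls|\Lambda|(CR^3z)^n .
\end{equation}
Lastly, the part of \eqref{eq:mayer} that is linear in $f$ equals $\rho\int f$. We estimate the rest with $|\exp s-1-s|\ls\frac12s^2\exp|s|$, $(\sum_if(x_i))^2\ls n\sum_if(x_i)^2$ and $n^n\ls3^nn!$. Under the same condition on $f$, this yields
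\begin{equation}\label{eq:laplace}
\log\EE\exp\Big(\sum_{x\in X}f(x)-\rho\int f\Big)\ls3z\exp(\|f\|_\infty)\int f^2 .
\end{equation}
In particular, the variance of $\sum_{x\in X} f(x)$ is at most $6z\int f^2$.

\section{Localization of the load}\label{sec:loc}

\subsection{Functions of bounded deformation and their properties}
A field belongs to $\BD(O)$ if it is integrable and $\E u$ is a finite measure on $O$. We then also write $\int_O|\E u|$ for $|\E u|(O)$. Let $T$ be a ball $B(x,r)$ or an annulus $\{r<|y-x|<2r\}$. Let $\Pi_T$ be the $L^2(T)$-orthogonal projection on rigid motions, extended to $L^1(T)$. The Poincar\'e--Korn inequalities \cite[Chapters I and II]{Tem} read
\begin{equation}\label{eq:korn}
\|u-\Pi_Tu\|_{L^{3/2}(T)}\ls C\int_T|\E u|,\qquad\|u-\Pi_Tu\|_{L^2(T)}\ls Cr\|\E u\|_{L^2(T)} .
\end{equation}
Moreover, $\BD(T)$ embeds compactly in $L^p(T)$ for $p<3/2$, and $\|u\|_{L^{3/2}}\ls C\int|\E u|$ for compactly supported fields. Suppose that $T$ lies in a ball $T'$ of radius at most $3r$. Since rigid motions form a finite-dimensional space, \eqref{eq:korn} implies
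\begin{equation}\label{eq:nested}
\sup_{T'}|\Pi_Tu-\Pi_{T'}u|\ls Cr^{-2}\int_{T'}|\E u| .
\end{equation}

We also use the Bogovskii operator $\mathcal B$ of $T$ \cite[Section III.3]{Gal}. For every $1<p<\infty$ it maps functions $f\in L^p(T)$ of mean zero to $W^{1,p}_0(T;\R^3)$, with $\div\mathcal Bf=f$ and $\|\nabla\mathcal Bf\|_{L^p}\ls C(p)\|f\|_{L^p}$.

\begin{lem}\label{lem:cut}
Let $u\in\BD(B(x,2r))$ be divergence free and $T=\{r<|y-x|<2r\}$. There is a divergence free $v\in\BD(\R^3)$ that equals $u-\Pi_Tu$ in $B(x,r)$, vanishes outside $B(x,2r)$, and satisfies
\[\int|\E v|^q\ls\int_{B(x,2r)}|\E u|^q+C\int_T|\E u|^q\]
for $q=1$. If $u\in H^1$, then $v\in H^1$ and the inequality also holds for $q=2$.
\end{lem}
\begin{proof}
Let $w=u-\Pi_Tu$. Choose $\chi\in C_c^\infty(B(x,2r);[0,1])$ equal to $1$ near $\overline{B(x,r)}$, with $|\nabla\chi|\ls C/r$. Since $\div w=0$, the function $\nabla\chi\cdot w$ has mean zero on $T$, and we set $v=\chi w-\mathcal B(\nabla\chi\cdot w)$. The difference $\E v-\chi\E u$ vanishes outside $T$. For $p=3/2$, and for $p=2$ if $u\in H^1$, its $L^p$ norm is at most $Cr^{-1}\|w\|_{L^p(T)}$. We conclude by \eqref{eq:korn}, using H\"older's inequality and $|T|^{1/3}\ls Cr$ when $q=1$.
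\end{proof}

\subsection{Near and far parts of the load}
For $r>0$ consider the field
\[g_r(y):=-\frac23\,\frac{y}{\max(|y|,r)^3}.\]
It is a gradient, $-\div g_r=2r^{-3}1_{B_r}$, $|g_r|\ls r^{-2}$ and $\int|g_r|^2=C/r$. Let $u\in H^1$ be divergence free with compact support. We have $2(\E u)e=\nabla(u\cdot e)+(e\cdot\nabla)u$, and the last term is orthogonal to gradients. Therefore
\begin{equation}\label{eq:rep}
b\fint_{B(x,r)}u\cdot e=\int g_r(y-x)\cdot\big(\E u(y)\,e\big)\dd y .
\end{equation}
For $r\ls R$ we have $|g_r-g_R|\ls|g_r|1_{B_R}$. A ball of radius $s\gs1$ contains at most $Cs^3$ points of an array $A$, so there is $C_0\gs1$ with
\begin{equation}\label{eq:pack}
\sum_{x\in A\cap B(y,R)}|g_1(y-x)|\ls C_0R\qquad\text{for all }y\in\R^3,\ R\gs1 .
\end{equation}

We now spread the weight of each particle over a ball of radius $R\gs1$. The \emph{near part} of the load of a finite array is what remains:
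\begin{equation}\label{eq:near}
N_{A,R}(u):=F_A(u)-b\sum_{x\in A}\fint_{B(x,R)}u\cdot e=\int_{U_R(A)}\sum_{x\in A}(g_1-g_R)(y-x)\cdot(\E u\,e)\dd y .
\end{equation}
For a bounded container $O$, let $\Lambda=\{\dist(\cdot,O)<R\}$ and define the \emph{far field}
\[\sigma_R(y):=\sum_{x\in X\cap\Lambda}g_R(y-x)-\rho\int_\Lambda g_R(y-x)\dd x .\]
If $u\in H(X,O)$, the second term does no work, because $\int_\Lambda\fint_{B(x,R)}u\cdot e\dd x=\int u\cdot e=0$. Consequently
\begin{equation}\label{eq:split}
F_X(u)=\sum_AN_{A,R}(u)+\int_O\sigma_R\cdot(\E u\,e),
\end{equation}
where the sum is over the $R$-clusters of the finite array $X\cap\Lambda$.

\begin{lem}\label{lem:far}
For all bounded $O$, $R\gs1$, $y\in\R^3$ and $s>0$, we have $\EE|\sigma_R(y)|^2\ls Cz$ and
\[\PP(|\sigma_R(y)|>s)\ls6\exp\big(C\sqrt z\,R^3\log^2z\big)\,z^{R^2s/4}.\]
\end{lem}
\begin{proof}
The first bound is the variance estimate after \eqref{eq:laplace}. For the second, let $\lambda=\frac12R^2|\log z|$ and let $f$ be a component of $\pm\lambda g_R(y-\cdot)1_\Lambda$. Then $\exp\|f\|_\infty\ls z^{-1/2}$, so \eqref{eq:laplace} applies, with right hand side at most $C\sqrt z\lambda^2/R$. If $|\sigma_R(y)|>s$, one of its six signed components exceeds $s/2$. Markov's inequality concludes the proof.
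\end{proof}

Thus the probability that the far field exceeds a given small level is below any prescribed power of $z$, for a radius $R$ that does not depend on $z$.

\subsection{Decoupling of small clusters}
The next result compares the near part of a small cluster, in an arbitrary ambient flow, with the full load of the same cluster in unbounded fluid.

\begin{prop}\label{prop:loc}
For $k\gs1$ and $\eps>0$ there is $R_0(k,\eps)$ with the following property. If $R\gs R_0$, $\#A\ls k$ and $u\in H(A)$, then some $v\in H(A)$ satisfies
\[\int|\E v|^q\ls(1+\eps)\int_{U_R(A)}|\E u|^q\quad(q=1,2),\qquad N_{A,R}(u)\ls F_A(v)+\eps\int_{U_R(A)}|\E u| .\]
In particular,
\begin{equation}\label{eq:locY}
N_{A,R}(u)\ls\big((1+\eps)Y_c(A)+\eps\big)\int_{U_R(A)}|\E u| .
\end{equation}
\end{prop}
\begin{proof}
Let $\delta>0$ and $r_0\gs2$, to be chosen below, and fix an integer $I>k^2+2/\delta$. Consider the radii $r=16^ir_0$ with $1\ls i\ls I$. Set $R_0=3\cdot16^Ir_0$ and $U=U_R(A)$. For these radii the intervals $(r/2,8r]$ are pairwise disjoint, and so are the layers
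\[Z_r:=\{r/2\ls\dist(\cdot,A)<2r\}\subset U .\]
We can therefore choose $r$ such that no distance between points of $A$ lies in $(r/2,8r]$, and
\[\int_{Z_r}|\E u|^q\ls\delta\int_U|\E u|^q\qquad\text{for }q=1,2 .\]

For this $r$, the relation $|x-x'|\ls r/2$ is an equivalence on $A$. Pick a point $x_j$ in each class $A_j$. Then $S(A_j)\subset B(x_j,r)$, the balls $B(x_j,2r)\subset U$ are disjoint, and the annuli $T_j=\{r<|y-x_j|<2r\}$ lie in $Z_r$. Let $v$ be the sum of the fields given by Lemma \ref{lem:cut} in these balls. Then $v\in H(A)$ and $\int|\E v|^q\ls(1+C\delta)\int_U|\E u|^q$.

The mean of a rigid motion over a ball is its value at the centre. Hence
\[N_{A,R}(u)-F_A(v)=b\sum_j\sum_{x\in A_j}\Big((\Pi_{T_j}u)(x)-\fint_{B(x,R)}u\Big)\cdot e .\]
For $x\in A_j$ we have $T_j\subset B(x,3r)\subset U$ and $(\Pi_{B(x,3r)}u)(x)=\fint_{B(x,3r)}u$. By \eqref{eq:nested}, and by \eqref{eq:rep} for the radii $3r$ and $R$,
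\[\Big|(\Pi_{T_j}u)(x)-\fint_{B(x,3r)}u\Big|+\Big|\fint_{B(x,3r)}u\cdot e-\fint_{B(x,R)}u\cdot e\Big|\ls Cr^{-2}\int_U|\E u| .\]
It remains to choose $\delta$ and $r_0$ with $C\delta\ls\eps$ and $Cbkr_0^{-2}\ls\eps$.
\end{proof}

\begin{lem}\label{lem:support}
Let $k\gs1$.
\begin{enumerate}
\item[(i)] If $Y>Y_{k-1}$, there is $R$ such that every array with $\#A=k$ and $Y_c(A)>Y$ is $R$-connected. In particular $\nu_k\{Y_c>Y\}<\infty$.
\item[(ii)] If $Y>0$ and some array of $k$ points has $Y_c(A)>Y$, then $\nu_k\{Y_c>Y\}>0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Suppose that $A$ is not $R$-connected, with $R\gs R_0(k,\eps)$. Its $R$-clusters have fewer than $k$ points. Applying \eqref{eq:locY} to each of them, and \eqref{eq:rep} to the spread weights, gives
\[Y_c(A)\ls(1+\eps)Y_{k-1}+\eps+kR^{-2}.\]
This is less than $Y$ if $\eps$ is small and $R$ is large.

(ii) Take $u\in H(A)$ with $F_A(u)>Y\int|\E u|$. The field $u(\cdot/(1+\delta))$ is rigid on disjoint balls of radius $1+\delta$ centred on $(1+\delta)A$. It is thus admissible for every array obtained by moving these centres by less than $\delta$. For small $\delta$, the strict inequality persists for all such arrays.
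\end{proof}

\section{Maximal yield numbers}\label{sec:max}

\begin{thm}\label{thm:max}
For every $k\gs1$ we have $ck^{1/3}\ls Y_k\ls Ck^{1/3}$ and $Y_{2k}>Y_k$.
\end{thm}

To obtain the strict inequality, we add to an optimal flow $u$ the flow $u(2y-\cdot)$ of the array reflected through a point $y$. Both arrays move downwards, but near $y$ their strains have opposite signs. The following quantity measures how much dissipation can be saved in this way.

\begin{definition}
Let $v\in\BD_{\rm loc}(O)$ be divergence free, $y\in O$, and $v^y:=v+v(2y-\cdot)$. The \emph{saving} of $v$ at $y$ is
\[\gamma(v,y):=\sup\big\{2|\E v|(B)-|\E(v^y+\zeta)|(B)\big\}\gs0,\]
where the supremum is over the balls $B\Subset O$ centred at $y$ and the divergence free $\zeta\in\BD(\R^3)$ with compact support in $B$.
\end{definition}

\begin{lem}\label{lem:saving}
Let $O$ be a ball, and let $v_n\in\BD(O)$ be divergence free with $|\E v_n|(O)$ bounded. If $\gamma(v_n,y)\to0$ for almost every $y\in O$, then $|\E v_n|(K)\to0$ for every compact $K\subset O$.
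\end{lem}

We prove this lemma after the theorem.

\begin{proof}[Proof of Theorem \ref{thm:max}]
\textbf{Step 1. Growth.}
If $\#A\ls k$, then \eqref{eq:rep} and \eqref{eq:pack} give $Y_c(A)\ls C_0R+kR^{-2}$, and we take $R=k^{1/3}$. For the lower bound, fix a divergence free $\xi\in C_c^\infty(B_2;\R^3)$ with $\xi=e$ on $B_1$. The ball $B_\ell$ with $\ell=Ck^{1/3}$ can hold $k$ particles. For them, $\xi(\cdot/\ell)$ has load $bk$, and the integral of its strain is $C\ell^2$.

\textbf{Step 2. An optimal array for the relaxed problem.}
Let $A$ be finite. Call $u\in L^{3/2}(\R^3;\R^3)$ a \emph{relaxed flow} for $A$ if $\div u=0$ and $\E u$ is a finite measure that vanishes on the open set $S(A)$. We claim that
\begin{equation}\label{eq:relaxed}
F_A(u)\ls Y_{\#A}\,|\E u|(\R^3).
\end{equation}
Indeed, dilate $u$ by the factor $1+\delta$ and mollify at scale $\delta$. The resulting smooth field $w$ is rigid on $S((1+\delta)A)$. Replace it by $\chi w-\mathcal B(\nabla\chi\cdot w)$, with a cut-off on an annulus $T$ of large radius $r$, as in Lemma \ref{lem:cut}. This gives an element of $H((1+\delta)A)$ and increases $\int|\E w|$ by at most $C\|w\|_{L^{3/2}(T)}$. Letting $r\to\infty$ and then $\delta\to0$ proves \eqref{eq:relaxed}.

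Assume for contradiction that $Y_{2k}=Y_k$. Replacing $k$ by the least index with the same value of $Y_k$, we may assume
\[Y_{k-1}<Y_k=Y_{2k}.\]
Choose arrays $A_n$ of $k$ points and $u_n\in H(A_n)$ with $\int|\E u_n|=1$ and $F_{A_n}(u_n)\to Y_k$. By Lemma \ref{lem:support}(i), after translations and along a subsequence, $A_n$ converges to an array $A$. The $u_n$ are bounded in $L^{3/2}$, and a subsequence converges in $L^1_{\rm loc}$ to a relaxed flow $u$ for $A$. Lower semicontinuity and \eqref{eq:relaxed} give
\[F_A(u)=Y_k,\qquad|\E u|(\R^3)=1 .\]

\textbf{Step 3. The case of bounded support.}
We first show that $\supp u$ is not contained in the closed convex hull of $S(A)$. Otherwise, let $x$ be an extreme point of the convex hull of $A$. There is an open cap of $\partial B(x,1)$ with $u$ rigid on one side and zero on the other. As $\div u=0$, the normal velocity $u(x)\cdot n$ vanishes for an open set of unit vectors $n$. So $u(x)=0$ and $F_{A\setminus\{x\}}(u)=Y_k>Y_{k-1}$, contradicting \eqref{eq:relaxed}.

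Suppose now that $\supp u$ is bounded. Then there are a unit vector $n$ and $y_0\in\supp u$ with
\[h:=y_0\cdot n=\max_{y\in\supp u}y\cdot n>h':=\sup_{y\in S(A)}y\cdot n .\]
Let $O$ be a ball centred at $y_0$ and contained in $\{y\cdot n>(h+h')/2\}$. For $y\in O$, the field $u$ vanishes on $2y-S(A)$. A ball $B\Subset O$ centred at $y$ misses $S(A)$, and by symmetry it misses $2y-S(A)$. For every $\zeta$ as in the definition of the saving, $u^y+\zeta$ is therefore a relaxed flow for $A\cup(2y-A)$ with load $2Y_k$. By \eqref{eq:relaxed} and $Y_{2k}=Y_k$,
\begin{equation}\label{eq:compare}
2\ls|\E(u^y+\zeta)|(\R^3)\ls2-2|\E u|(B)+|\E(u^y+\zeta)|(B).
\end{equation}
Thus the saving of $u|_O$ vanishes everywhere. By Lemma \ref{lem:saving} for a constant sequence, $u$ is rigid in $O$. It vanishes on half of $O$, hence on $O$, which contradicts $y_0\in\supp u$.

\textbf{Step 4. The case of unbounded support.}
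Since $u\in L^{3/2}$, the support of $\E u$ is also unbounded. In this step constants may depend on $A$. Fix $r_A$ with $S(A)\subset B_{r_A}$, and for $|y|>20r_A$ set
\[\kappa(y):=\int_{\{|w|\gs2|y|-2r_A\}}\frac{\mathrm d|\E u|(w)}{(1+|w-2y|)^2}.\]
Let $x=2y$, and subtract from $u$ the field given by Lemma \ref{lem:cut} on $B(x,2r_A)$. The result $\tilde u$ equals $u$ outside this ball and equals a rigid motion $a$ in $B(x,r_A)$. It satisfies $|\E\tilde u|(\R^3)\ls1+C\kappa(y)$.

To bound $a$, consider the increasing balls
\[K_i=B\big(x+(2^i-2)r_A\,x/|x|,\ 2^ir_A\big)\subset\{|w|\gs|x|-2r_A\},\qquad i\gs1 .\]
We have $\sup_{K_i}|\Pi_{K_i}u|\ls C\fint_{K_i}|u|\to0$. Summing \eqref{eq:nested} along this chain gives
\[\sup_{B(x,r_A)}|a|\ls C\sum_{i\gs1}4^{-i}|\E u|(K_i)\ls C\kappa(y).\]
So $\tilde u^y$ is a relaxed flow for $A\cup(2y-A)$ with load at least $2Y_k-C\kappa(y)$. Let $O$ be a ball outside $B_{20r_A}$ and $y\in O$. Balls $B\Subset O$ centred at $y$ miss $B_{2r_A}$ and, by symmetry, $B(2y,2r_A)$. Repeating \eqref{eq:compare} with $\tilde u$ we obtain
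\begin{equation}\label{eq:kappa}
\gamma(u|_O,y)\ls C\kappa(y)\qquad\text{for }y\in O .
\end{equation}

It remains to find balls on which $\kappa$ is small compared with the dissipation. For $s>20r_A$ and $|y|>s$, let
\[r(y):=\frac{|y|-s}{10},\qquad m(y):=|\E u|\big(B(y,r(y))\big),\qquad m^*:=\sup_{|y|>s}\frac{r(y)\,m(y)}{|y|}\in(0,1).\]
Choose $y_s$ at which the quotient is at least $m^*/2$. Write $r_s=r(y_s)$, $m_s=m(y_s)$ and $O_s=B(y_s,2r_s)$, and note that $O_s$ lies outside $B_s$. On $O_s$, both $r(y)/r_s$ and $|y|/|y_s|$ lie in $[0.8,1.2]$. For $|y|\gs3s/2$ we have $r(y)\gs|y|/30$. Covering by a bounded number of balls $B(y,r(y))$ then gives
\begin{equation}\label{eq:doubling}
|\E u|(O_s)\ls Cm_s,\qquad|\E u|(\{t\ls|w|\ls2t\})\ls Cm^*\ls C\,\frac{r_sm_s}s\quad\text{for }t\gs\frac{3s}2 .
\end{equation}

For $y\in O_s$, the integral defining $\kappa(y)$ involves only $|w|\gs3|y_s|/2$. The average of its kernel over $y\in O_s$ is at most $C(1+r_s)^{-2}$ for all $w$, and at most $C|w|^{-2}$ for $|w|\gs5|y_s|$. We sum over dyadic shells, using \eqref{eq:doubling} and $1+r_s\ls|y_s|$, and find
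\[\fint_{O_s}\kappa\ls C\,\frac{r_sm_s}{s\,(1+r_s)^2}\ls C\,\frac{m_s}s .\]

Let $v_s$ be the positive multiple of $u(y_s+r_s\,\cdot)$, restricted to $B_2$, with $|\E v_s|(B_1)=1$. By \eqref{eq:doubling}, $|\E v_s|(B_2)\ls C$. By \eqref{eq:kappa}, the savings of $v_s$ are bounded by functions that tend to zero in $L^1(B_2)$ as $s\to\infty$, hence almost everywhere along a sequence. This contradicts Lemma \ref{lem:saving}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:saving}}
\begin{proof}
\textbf{Step 1. Passing to the limit.}
It suffices to show that any local weak* limit $\lambda$ of a subsequence of $|\E v_n|$ is zero. Subtracting rigid motions does not change the savings, so we may assume $v_n\to v$ in $L^{5/4}_{\rm loc}$. We claim that $|\E v|=\lambda$ and that $\gamma(v,\cdot)=0$ almost everywhere.

Fix $y$ with $\gamma(v_n,y)\to0$, and let $B$ and $\zeta$ be as in the definition of the saving. Let $\chi\in C_c^\infty(B;[0,1])$ be radial about $y$ and equal to $1$ near $\supp\zeta$. With the Bogovskii operator of a slightly smaller ball containing $\supp\chi$, set
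\[\zeta_n:=\zeta+\chi(v^y-v_n^y)-\mathcal B\big(\nabla\chi\cdot(v^y-v_n^y)\big).\]
Up to an error that tends to zero in $L^1$, the strain of $v_n^y+\zeta_n$ is $\chi\E(v^y+\zeta)+(1-\chi)\E v_n^y$. Therefore
\[2|\E v_n|(B)\ls\int\chi\dd|\E(v^y+\zeta)|+2\int_B(1-\chi)\dd|\E v_n|+o(1).\]
Move the last integral to the left, let $n\to\infty$, and then let $\chi$ increase to $1_B$. We get
\[2\lambda(B)\ls|\E(v^y+\zeta)|(B).\]
For $\zeta=0$ this gives $\lambda(B)\ls|\E v|(B)$. These balls cover $O$, and $\lambda\gs|\E v|$ by lower semicontinuity. So $\lambda=|\E v|$, and the claim follows.

\textbf{Step 2. Blow-up.}
Suppose that $\E v\ne0$. At $|\E v|$-almost every point, $|\E v|$ has a nonzero tangent measure $\mu$, that is, a local weak* limit on $\R^3$ of normalized dilations \cite[Theorem 2.5]{Pre}. Choose such a point that is also a Lebesgue point of $\mathrm d\E v/\mathrm d|\E v|$, with value $P$. The corresponding rescalings of $v$ converge, modulo rigid motions and along a subsequence, to a divergence free field on $\R^3$. We call it $v$ again. It satisfies
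\[\E v=P\mu,\qquad|P|=1,\quad\operatorname{tr}P=0,\quad\mu\gs0,\quad\mu\ne0 .\]
The argument of Step 1 is local, so the saving of the new field also vanishes almost everywhere.

Since $\Delta v=2\div\E v$, we have $P\Delta\mu=P\,\nabla^2\mu+\nabla^2\mu\,P$ as distributions. In an eigenbasis of $P$, with eigenvalues $p_i$, this reads
\[(p_i+p_j)\,\partial_{ij}\mu=0\quad(i\ne j),\qquad p_i(\Delta\mu-2\partial_{ii}\mu)=0 .\]
If no eigenvalue vanishes, then no $p_i+p_j$ with $i\neq j$ vanishes either, and these equations force $\nabla^2\mu=0$. Being nonnegative, $\mu$ is a positive constant. Then $v$ is affine and $v^y$ is constant, so $\zeta=0$ gives a positive saving at every point. This is a contradiction.

We may thus assume $p_3=0$ and $p_1=-p_2\ne0$. The equations give $\nabla\partial_3\mu=0$ and $\partial_{11}\mu=\partial_{22}\mu$, and $\mu\gs0$ implies $\partial_3\mu=0$. After a rotation by $\pi/4$ about the third axis,
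\[P=\frac{e_1\otimes e_2+e_2\otimes e_1}{\sqrt2},\qquad\mu=\alpha(y_1)+\beta(y_2)\]
for distributions $\alpha,\beta$ on $\R$. The infima of $\alpha$ and of $\beta$ over smooth compactly supported probability densities have a nonnegative sum. Moving a constant from one to the other, we can assume $\alpha,\beta\gs0$. Up to a rigid motion,
\[v=f_1(y_1)e_2+f_2(y_2)e_1,\qquad|\E v|=\big(f_1'(y_1)+f_2'(y_2)\big)/\sqrt2,\]
with nondecreasing $f_1,f_2$. By symmetry we assume that $f_1$ is not constant.

\textbf{Step 3. Removing two opposite shear layers.}
Let $0<\theta<1/4$. The set of $t$ for which $m:=f_1'((t-\theta,t+\theta))$ is positive is open and nonempty. So we can choose a point of zero saving whose first coordinate $t$ lies in this set, with $f_1$ continuous at $t\pm\theta$. Translate this point to the origin and set
\[q(s):=\big(f_1(s)+f_1(-s)-f_1(\theta)-f_1(-\theta)\big)1_{(-\theta,\theta)}(s).\]
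Then $|q|\ls m$, and $q$ has no jump at $\pm\theta$. Fix $\chi\in C_c^\infty(B_{3/4};[0,1])$ equal to $1$ on $B_{1/2}$. With the Bogovskii operator of $B_{3/4}$, define
\[\zeta:=-\chi\,q(y_1)e_2+\mathcal B\big(q(y_1)\partial_2\chi\big).\]
Adding $\zeta$ to $v^0$ multiplies the part of the strain coming from $f_1$ by $1-\chi1_{\{|y_1|<\theta\}}$. The remaining new terms have $L^1$ norm at most $C\|q(y_1)\|_{L^{3/2}(B_1)}\ls Cm\theta^{2/3}$. By the triangle inequality,
\[|\E(v^0+\zeta)|(B_1)\ls2|\E v|(B_1)-cm+Cm\theta^{2/3}.\]
If $\theta$ was chosen small enough, the saving is positive. This contradiction shows that $\lambda=0$.
\end{proof}

\section{The mean settling speed}\label{sec:speed}
Fix a bounded Lipschitz domain $\Omega\subset\R^3$. Let $\Omega_L=L\Omega$ and $u_L=u_{X,\Omega_L}$. The mean settling speed in this container is the solid flux divided by the expected solid volume,
\[V_L:=\frac{\Phi_Y(X,\Omega_L)}{\phi\,|\Omega_L|}.\]

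\subsection{The large container limit}
\begin{thm}\label{thm:limit}
For $0<z\ls z_0$ and $Y>0$, $V_L$ converges in $L^1(\PP)$, as $L\to\infty$, to a constant $V(\phi,Y)>0$ that does not depend on $\Omega$. There is a universal $Y_*$ such that
\[\phi^{CY^3}\ls V(\phi,Y)\ls\phi^{cY^3}\qquad\text{for all }0<z\ls z_0\text{ and }Y\gs Y_* .\]
\end{thm}
\begin{proof}
\textbf{Step 1. Convergence of the energy.}
For $R=1$ the near parts in \eqref{eq:split} vanish. So Lemma \ref{lem:basic} applies to $X$ in any bounded container $O$, with
\begin{equation}\label{eq:M}
M=\int_O|\sigma_1|^2,\qquad\EE M\ls Cz|O| .
\end{equation}
In particular,
\[d(\phi,Y):=\sup_{\ell>0}\,\ell^{-3}\,\EE D_Y\big(X,(0,\ell)^3\big)\]
is finite. The function $O\mapsto D_Y(X,O)$ is nonnegative and increasing. It is superadditive on disjoint sets, since flows in disjoint containers can be added.

Let $O$ be bounded and open with $|\partial O|=0$. Fill $LO$ with cubes of a grid whose mesh $\ell$ almost attains the supremum, and apply the mean ergodic theorem. This shows that the negative part of $D_Y(X,LO)/|LO|-d(\phi,Y)$ tends to zero in $L^1(\PP)$. We apply this to $\Omega$ and to $Q\setminus\overline\Omega$, where $Q\Supset\Omega$ is an open coordinate cube. The second application gives
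\[\EE D_Y(X,\Omega_L)\ls\EE D_Y(X,LQ)-\EE D_Y\big(X,L(Q\setminus\overline\Omega)\big)\ls\big(d(\phi,Y)+o(1)\big)|\Omega_L| .\]
Together with the first, it proves that $D_Y(X,\Omega_L)/|\Omega_L|\to d(\phi,Y)$ in $L^1(\PP)$.

\textbf{Step 2. Convergence of the speed.}
By \eqref{eq:deriv}, \eqref{eq:M} and Step 1, for positive $t\ne1$,
\[\limsup_{L\to\infty}\EE\Big|\phi V_L-\frac{t^2d(\phi,Y/t)-d(\phi,Y)}{t-1}\Big|\ls C|t-1| .\]
Hence the difference quotients have a limit $\phi V(\phi,Y)$ as $t\to1$, and $V_L\to V(\phi,Y)$ in $L^1(\PP)$. Passing to the limit in \eqref{eq:energy} and \eqref{eq:deriv} gives
\begin{equation}\label{eq:subgrad}
2d(\phi,Y)\ls\phi V(\phi,Y),\qquad(t-1)\phi V(\phi,Y)\ls t^2d(\phi,Y/t)-d(\phi,Y).
\end{equation}

\textbf{Step 3. Lower bound.}
Let $\ell=C_1(1+Y)$ with a large constant $C_1$. The set $4\mathbb Z^3\cap B_{\ell-2}$ has $n$ points, where $c\ell^3\ls n\ls C\ell^3$. Consider the event that $X\cap B_{2\ell+1}$ consists of exactly one point within distance $1$ of each of them. By \eqref{eq:gnz} and \eqref{eq:void}, its probability is
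\[(bz)^n\,\PP(X\cap B_{2\ell+1}=\emptyset)\gs z^{C\ell^3}.\]
On this event the field $\xi(\cdot/\ell)$ from the proof of Theorem \ref{thm:max} belongs to $H(X,B_{2\ell})$, and
\[D_Y(X,B_{2\ell})\gs bn-CY\ell^2-C\ell\gs1\]
if $C_1$ is large enough. So $d(\phi,Y)\gs(4\ell)^{-3}z^{C\ell^3}$. By \eqref{eq:subgrad} and $z\gs\phi^2$, we get $V(\phi,Y)\gs\phi^{C(1+Y)^3}$ for every $Y>0$.

\textbf{Step 4. Upper bound.}
Let $Y\gs4C_0$ and $R=Y/(4C_0)$. By \eqref{eq:pack}, \eqref{eq:near} and \eqref{eq:split},
\[F_X(u_L)\ls\int\Big(\frac Y4+|\sigma_R|\Big)|\E u_L|\ls\frac Y2\int|\E u_L|+\frac12\int|\E u_L|^2+\frac12\int_{\Omega_L}\Big(|\sigma_R|-\frac Y4\Big)_+^2 .\]
By \eqref{eq:energy}, the first two terms on the right add up to $F_X(u_L)/2$. If $z_0$ is small enough, Lemma \ref{lem:far} gives $\PP(|\sigma_R(y)|>s)\ls6z^{R^2s/8}$ for all $s\gs R$. Since $Y/4\gs R$, integration in $s$ yields $\phi\,\EE V_L\ls Cz^{R^2Y/32}$. As $z\ls\phi$, the upper bound follows for $Y_*$ large.
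\end{proof}

\subsection{The dilute limit}
We can now prove \eqref{eq:main}. To describe the flow itself, let $w_{L,R}$ be the sum of the flows $u_{A,U_R(A)}$ over the $R$-clusters $A$ of $X$ with exactly $k$ points and $U_R(A)\subset\Omega_L$. In this field each such cluster settles in its own container, and everything else is at rest.

\begin{thm}\label{thm:dilute}
Let $k\gs1$ and $Y>Y_{k-1}$. Then
\[\lim_{\phi\to0}\frac{V(\phi,Y)}{\phi^{k-1}}=v_k(Y):=\int\Phi_Y\dd\nu_k<\infty,\]
and $v_k(Y)>0$ if and only if $Y<Y_k$. In that case, moreover,
\begin{equation}\label{eq:structure}
\lim_{R\to\infty}\limsup_{\phi\to0}\limsup_{L\to\infty}\frac{\EE\int|\E(u_L-w_{L,R})|^2}{\EE\int|\E u_L|^2}=0 .
\end{equation}
\end{thm}
\begin{proof}
On arrays of $k$ points, $D_Y$ and $\Phi_Y$ are bounded, and they are positive exactly on $\{Y_c>Y\}$. By Lemma \ref{lem:support}, $v_k(Y)$ and
\[d_k(Y):=\int D_Y\dd\nu_k\]
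are finite, and they are positive if and only if $Y<Y_k$. For $t$ near $1$ we can integrate \eqref{eq:deriv} over a fixed set of finite $\nu_k$-measure, outside which $D_{Y/t}$, $D_Y$ and $\Phi_Y$ vanish. This gives
\begin{equation}\label{eq:dk}
t^2d_k(Y/t)-d_k(Y)=(t-1)v_k(Y)+O\big((t-1)^2\big).
\end{equation}
In particular $d_k$ is continuous on $(Y_{k-1},\infty)$. We first show that $\phi^{-k}d(\phi,Y)\to d_k(Y)$.

\textbf{Step 1. Lower bound for the energy.}
We have $w_{L,R}\in H(X,\Omega_L)$, and $-G_Y(w_{L,R})$ is the sum of $D_Y(A,U_R(A))$ over the clusters that define it. An $R$-connected subset $A$ of $X$ is an $R$-cluster exactly when $X\setminus A$ misses $U_{2R}(A)$. Thus \eqref{eq:gnz} gives
\[\lim_{L\to\infty}\frac{-\EE G_Y(w_{L,R})}{|\Omega_L|}=(bz)^k\int_{\{A\ R\text{-connected}\}}D_Y(A,U_R(A))\,\PP\big(X\cap U_{2R}(A)=\emptyset\big)\dd\nu_k(A).\]
By \eqref{eq:void}, the probability tends to $1$ as $z\to0$, uniformly in $A$. As $R\to\infty$, $D_Y(A,U_R(A))$ increases to $D_Y(A)$. By monotone convergence,
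\begin{equation}\label{eq:lower}
\lim_{R\to\infty}\lim_{\phi\to0}\lim_{L\to\infty}\frac{-\EE G_Y(w_{L,R})}{\phi^k|\Omega_L|}=d_k(Y).
\end{equation}
It follows that $\liminf_{\phi\to0}\phi^{-k}d(\phi,Y)\gs d_k(Y)$.

\textbf{Step 2. Upper bound for the energy.}
Choose $Y'\in(Y_{k-1},Y)$, and then $\eps\in(0,1/2)$ with $(1+\eps)Y'+2\eps\ls Y$. Set $\eta=(1-\eps)/(1+\eps)$. Fix $R\gs R_0(k,\eps)$ with $R^2\eps\gs4(k+1)$. Let $u\in H(X,\Omega_L)$. We estimate the terms of \eqref{eq:split} one by one, noting that $u\in H(A)$ for every $A\subset X$.

If a cluster $A$ has at most $k$ points, let $v$ be given by Proposition \ref{prop:loc}. Testing the definition of $D_{Y'}(A)$ with $\eta v$ gives
\[F_A(v)\ls\eta^{-1}D_{Y'}(A)+Y'\int|\E v|+\frac\eta2\int|\E v|^2,\]
and consequently
\[N_{A,R}(u)\ls\eta^{-1}D_{Y'}(A)+(Y-\eps)\int_{U_R(A)}|\E u|+\frac{1-\eps}2\int_{U_R(A)}|\E u|^2 .\]
The first term is zero when $\#A<k$, because $Y'>Y_{k-1}$.

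If $A$ has more than $k$ points, \eqref{eq:near} and $g_1\in L^2$ give
\[N_{A,R}(u)\ls C\,\#A\,\|\E u\|_{L^2(U_R(A))}\ls C(\#A)^2+\frac{1-\eps}2\int_{U_R(A)}|\E u|^2 .\]
For the far field we use
\[|\sigma_R|\,|\E u|\ls\eps|\E u|+\frac\eps2|\E u|^2+\frac1{2\eps}(|\sigma_R|-\eps)_+^2 .\]
The sets $U_R(A)$ are disjoint, so the terms containing $u$ add up to at most $Y\int|\E u|+\frac12\int|\E u|^2$. Taking the supremum over $u$, we obtain
\[D_Y(X,\Omega_L)\ls\eta^{-1}\sum_{\#A=k}D_{Y'}(A)+C\sum_{\#A>k}(\#A)^2+\frac1{2\eps}\int_{\Omega_L}(|\sigma_R|-\eps)_+^2,\]
with sums over the $R$-clusters of $X\cap\Lambda$.

Now take expectations, divide by $|\Omega_L|$ and let $L\to\infty$, so that $|\Lambda|/|\Omega_L|\to1$. The first sum is controlled by \eqref{eq:first}. For fixed $R$ and small $z$, the second contributes $O(z^{k+1})$ by \eqref{eq:trees}. So does the last term, since Lemma \ref{lem:far} then gives $\PP(|\sigma_R(y)|>s)\ls7z^{R^2s/4}$. Hence
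\[d(\phi,Y)\ls\eta^{-1}(bz)^kd_k(Y')+O(z^{k+1}).\]
Divide by $\phi^k$, and let $z\to0$, then $\eps\to0$, then $Y'\to Y$. With Step 1 this proves
\begin{equation}\label{eq:energylimit}
\lim_{\phi\to0}\phi^{-k}d(\phi,Y)=d_k(Y)\qquad\text{for every }Y>Y_{k-1}.
\end{equation}

\textbf{Step 3. The speed and the flow.}
By \eqref{eq:subgrad}, \eqref{eq:energylimit} and \eqref{eq:dk}, for $t$ near $1$,
\[\limsup_{\phi\to0}\,(t-1)\frac{V(\phi,Y)}{\phi^{k-1}}\ls(t-1)v_k(Y)+O\big((t-1)^2\big).\]
Letting $t\to1$ from both sides shows that $V(\phi,Y)/\phi^{k-1}\to v_k(Y)$.

Finally, by \eqref{eq:convex} and \eqref{eq:energy} the quotient in \eqref{eq:structure} is at most
\[1+\frac{\EE G_Y(w_{L,R})}{\EE D_Y(X,\Omega_L)}.\]
If $d_k(Y)>0$, the iterated limit of this expression is zero by \eqref{eq:lower} and \eqref{eq:energylimit}.
\end{proof}

\begin{rem}
By Theorem \ref{thm:max}, the intervals $(Y_{k-1},Y_k]$ cover $(0,\infty)$. Infinitely many of them are nonempty, including the first two. We do not prove that all of them are nonempty. At an endpoint $Y=Y_k>Y_{k-1}$, Theorem \ref{thm:dilute} gives only $V=o(\phi^{k-1})$.
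\end{rem}

\begin{rem}
As in \cite{Bat}, the speed $V$ refers to a prescribed distribution of centres. We do not study how settling changes this distribution in time, nor the velocity fluctuations around the mean.
\end{rem}

\section{The critical yield number of a random sample}\label{sec:sample}
A finite sample is at rest once $Y\gs Y_c(X,\Omega_L)$. This random threshold is the three-dimensional counterpart of the one computed in \cite[Section 5.5]{IMS}. The expected number of centres in the container is $N=\phi|\Omega_L|/b$, so the conditions in (i) below mean $\phi^{1-k}\ll N\ll\phi^{-k}$.

\begin{thm}\label{thm:sample}
Fix $k\gs1$, and let $\phi\to0$ and $L\to\infty$ together.
\begin{enumerate}
\item[(i)] If $\phi^k|\Omega_L|\to\infty$ and $\phi^{k+1}|\Omega_L|\to0$, then $Y_c(X,\Omega_L)\to Y_k$ in probability.
\item[(ii)] If $\phi^k|\Omega_L|\to\theta\in(0,\infty)$, then $Y_c(X,\Omega_L)$ converges in law. The limiting distribution function is zero for $Y<Y_{k-1}$, and it equals $\exp(-\theta\,\nu_k\{Y_c>Y\})$ for $Y>Y_{k-1}$.
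\end{enumerate}
\end{thm}
\begin{proof}
Set $\theta=\infty$ in case (i), with the convention $\infty\cdot0=0$. Let $\theta_k=\theta$ and $\theta_j=\infty$ for $1\ls j<k$. In both cases $\phi^j|\Omega_L|\to\theta_j$ for $j\ls k$, and $\phi^{k+1}|\Omega_L|\to0$.

\textbf{Step 1. Counting clusters.}
Fix $R\gs1$, $j\ls k$, and a translation invariant Borel family $\mathcal A$ of $R$-connected arrays of $j$ points. Let $\Lambda'$ be bounded sets with $|\Lambda'|/|\Omega_L|\to1$. Let $Z$ count the $R$-clusters of $X$ that belong to $\mathcal A$ and have their barycentre in $\Lambda'$. For fixed $n$, formula \eqref{eq:gnz} with $nj$ points gives
\[\EE\,Z(Z-1)\cdots(Z-n+1)=(1+o(1))\big(\phi^j|\Omega_L|\,\nu_j(\mathcal A)\big)^n .\]
Indeed, the requirement that the $n$ arrays be at mutual distance at least $2R$ excludes a vanishing proportion of the positions of their barycentres. The probability that $X$ misses their $2R$-neighbourhoods tends to $1$ uniformly, by \eqref{eq:void}.

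If the mean has a finite limit, $Z$ is therefore asymptotically Poisson. If the mean tends to infinity, Chebyshev's inequality gives $\PP(Z=0)\to0$. In either case,
\begin{equation}\label{eq:poisson}
\PP(Z=0)\to\exp\big(-\theta_j\nu_j(\mathcal A)\big).
\end{equation}

\textbf{Step 2. One settling cluster sets the sample in motion.}
Let $Y>0$. Let $\mathcal A$ consist of the $R$-connected arrays of $j$ points with $Y_c(A,U_R(A))>Y$, and let $\Lambda'$ be the set of points of $\Omega_L$ at distance more than $2jR$ from the wall. If $Z>0$, then $Y_c(X,\Omega_L)>Y$. As $R\to\infty$, $\mathcal A$ increases to $\{Y_c>Y\}$. By \eqref{eq:poisson},
\begin{equation}\label{eq:Pupper}
\limsup\PP\big(Y_c(X,\Omega_L)\ls Y\big)\ls\exp\big(-\theta_j\nu_j\{Y_c>Y\}\big)\qquad\text{for }1\ls j\ls k .
\end{equation}
By Lemma \ref{lem:support}(ii), the right hand side vanishes for some $j$ if $Y<Y_{k-1}$. In case (i) the same holds for all $Y<Y_k$.

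\textbf{Step 3. Without such a cluster the sample is held.}
Let $Y_{k-1}<Y'<Y$, and choose $\eps>0$ with $(1+\eps)Y'+3\eps\ls Y$. Fix $R\gs R_0(k,\eps)$ with $R^2\eps>16(k+1)$. By Lemma \ref{lem:support}(i), we can also assume that all arrays of $k$ points with $Y_c>Y'$ are $R$-connected. Let $\Lambda$ be the $R$-neighbourhood of $\Omega_L$.

By \eqref{eq:trees}, with probability tending to $1$ no $R$-connected subset of $X$ with $k+1$ points meets $\Lambda$. The $R$-clusters of $X\cap\Lambda$ then have at most $k$ points, and those with $k$ points are also $R$-clusters of $X$.

Next, $\sigma_R$ has Lipschitz constant $O(L^3)$, with a deterministic implied constant. To ensure $|\sigma_R|\ls2\eps$ on $\Omega_L$, it is therefore enough to have $|\sigma_R|\ls\eps$ on a suitable net of $O(L^{12})$ points. Since $L^3=O(z^{-k-1})$, Lemma \ref{lem:far} shows that this fails with probability $O(z^{R^2\eps/4-4(k+1)})$, which tends to zero.

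Finally, apply Step 1 with $j=k$, $\mathcal A=\{Y_c>Y'\}$ and $\Lambda'$ the $2kR$-neighbourhood of $\Omega_L$. Suppose that the two events above occur and that $Z=0$. Then every $R$-cluster $A$ of $X\cap\Lambda$ has $\#A\ls k$ and $Y_c(A)\ls Y'$. By \eqref{eq:split} and \eqref{eq:locY},
\[F_X(u)\ls\big((1+\eps)Y'+3\eps\big)\int|\E u|\ls Y\int|\E u|\qquad\text{for all }u\in H(X,\Omega_L).\]
With \eqref{eq:poisson} we obtain
\begin{equation}\label{eq:Plower}
\liminf\PP\big(Y_c(X,\Omega_L)\ls Y\big)\gs\exp\big(-\theta\,\nu_k\{Y_c>Y'\}\big).
\end{equation}

If $Y>Y_k$, we can take $Y'>Y_k$, and the right hand side is $1$. Together with Step 2 this proves (i). In case (ii), let $Y'\to Y$. The bounds \eqref{eq:Pupper} and \eqref{eq:Plower} then agree at every $Y>Y_{k-1}$ where the monotone function $Y\mapsto\nu_k\{Y_c>Y\}$ is continuous, which proves (ii).
\end{proof}

\end{document}
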